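\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bY}{\bm{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Frame approximation with bounded coefficients:\\ unconstrained error bounds and their cost}
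\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated SVD approximations in a frame can have very large coefficients. Adcock and Seifi gave two methods that control the coefficients, but their error bounds admit only comparison vectors $\bz$ of small norm. We remove this constraint, at the cost of taking $\bz$ from a truncation level $n$ below the level $N$ of the approximation. For an arbitrary frame, we give a thresholding method that has the better error bound and the better coefficient bound of their two methods, and that also satisfies an unconstrained bound. We then give a linear method whose coefficient norm is at most $c$ times the data norm. The multiplier of $\nm{\bz}$ in its unconstrained bound is the smallest possible for any method with this property, linear or not. For Legendre frames on Lipschitz domains, with $c>1$ fixed, $\epsilon$ small and degree $n\ge\log(1/\epsilon)$, this multiplier is at most $\sqrt\epsilon$ once the degree $N$ is of order $n\log^2(1/\epsilon)$. On centred cubes this order is necessary. Finally, for the Legendre frame on a centred interval, we find the exact geometric rate of convergence attainable with bounded coefficients, for every analytic function and every $c>1$.
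\end{abstract}

\noindent\textbf{Keywords:} frames, function approximation, bounded coefficients, singular value decomposition, potential theory

\medskip
\noindent\textbf{AMS subject classifications:} 42C15, 41A10, 41A17, 41A25, 65F22

\section{Introduction}

Frames allow spectrally accurate approximation in problems where no convenient orthonormal basis is at hand, such as problems on irregular domains. Their truncations are ill-conditioned, but Adcock and Huybrechs \cite{AH1,AH2} showed that a Truncated Singular Value Decomposition (TSVD) still gives an accurate approximation. Its coefficients, however, may be very large until the function is resolved.

Adcock and Seifi \cite{AS}, responding to a question of Daubechies, modified the TSVD so that the coefficients stay under control. Their error bounds are weaker than that of the TSVD, since they compare only with expansions whose coefficients are already small. In this paper we ask how much of the TSVD bound can be recovered with bounded coefficients, and how much accuracy must be lost.

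\subsection{Background}

Let $\Phi=\{\phi_i\}_{i\in I}$ be a frame for a separable complex Hilbert space $\rH$, so that
\[
A\nm{f}^2\le\sum_{i\in I}|\ip{f}{\phi_i}|^2\le B\nm{f}^2,\qquad\forall f\in\rH,
\]
with $0<A\le B<\infty$. Let $I_1\subset I_2\subset\cdots$ be finite sets with union $I$. The level $N$ may be a number of terms or a polynomial degree. Write $\cT_N\bx=\sum_{i\in I_N}x_i\phi_i$, and let $\by=\cT_N^*f$ be the data. The TSVD with threshold $\epsilon>0$ has error at most
\begin{equation}\label{E}
E_{N,\epsilon}(f)=\inf\left\{\nm{f-\cT_N\bz}+\sqrt\epsilon\nm{\bz}:\bz\in\bbC^{I_N}\right\},
\end{equation}
and coefficient norm at most $E_{N,\epsilon}(f)/\sqrt\epsilon$ \cite{AH1}.

The main results of \cite[\S5.1]{AS} concern two methods with a parameter $c>0$. The coefficients $\bx$ of the first, ASVD1, satisfy
\begin{equation}\label{AS1}
\nm{f-\cT_N\bx}\le\nm{f-\cT_N\bz}+\max\left\{\sqrt\epsilon,\frac{\nm{f-\cT_N\bz}}{c\nm{\by}-\nm{\bz}}\right\}\nm{\bz},\qquad\forall\bz\in\bbC^{I_N},\ \nm{\bz}<c\nm{\by}.
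\end{equation}
Its $\epsilon$-independent coefficient bound, $c\sqrt{|I_N|}\nm{\by}$, grows with $N$. The second, ASVD2, has
\begin{equation}\label{bdd}
\nm{\bx}\le c\nm{\by},
\end{equation}
but its error bound requires $\nm{f-\cT_N\bz}/\sqrt\epsilon+2\nm{\bz}<c\nm{\by}$. It therefore gives no information until $f$ can be approximated to order $\sqrt\epsilon$. We say that a method has \emph{bounded coefficients} if it satisfies \eqref{bdd}.

\subsection{New contributions}

We first show that a single thresholding method, the \emph{Ordered SVD} (OSVD), satisfies both \eqref{AS1} and \eqref{bdd}. It also satisfies a bound in which $\bz\in\bbC^{I_n}$, $n\le N$, is arbitrary (Theorem \ref{t:osvd}). This last bound comes from a second method, which is \emph{linear}. For every frame there is a matrix $\bW$ with $\nm{\bW}\le c$ such that $\bx=\bW\by$ satisfies
\begin{equation}\label{unc}
\nm{f-\cT_N\bx}\le(1+cB)\nm{f-\cT_n\bz}+\eta_{n,N}(c)\nm{\bz},\qquad\forall f\in\rH,\ \bz\in\bbC^{I_n}.
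\end{equation}
No method with bounded coefficients admits a smaller multiplier than $\eta_{n,N}(c)$, and $\eta_{n,N}(c)\to0$ as $N\to\infty$ if $c\ge1/A$ (Theorem \ref{t:lin}). The linear method also applies to general noisy data.

We next estimate this multiplier for Legendre frames, where $n$ and $N$ are degrees. On centred cubes we prove that
\[
\log\frac1{\eta_{n,N}(c)}\asymp\sqrt{\frac Nn}\,\log c+\frac{N}{n^2}(\log c)^2,
\]
provided $c$ is bounded away from $1$ and both $N/n$ and $n/\log c$ are large enough. The upper bound on $\eta_{n,N}(c)$ holds on every Lipschitz domain compactly contained in the bounding cube (Theorem \ref{t:eta}). Thus, when $\log c\ll\log(1/\epsilon)\le n$, the degree
\[
N\asymp n\left(\frac{\log(1/\epsilon)}{\log c}\right)^2
\]
suffices to recover the full TSVD bound $E_{n,\epsilon}(f)$, up to the factor $1+c$. On centred cubes this order is necessary for the multiplier to reach $\sqrt\epsilon$ (Corollary \ref{c:cost}).

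These statements concern the worst case over $f$. Our last result concerns individual functions. On a centred interval we determine the best geometric rate of convergence compatible with \eqref{bdd}, for every $f$ and every $c>1$, and we show that OSVD with $\epsilon=0$ attains it (Theorem \ref{t:rate}). In particular, every function analytic on the closed interval is approximated geometrically fast. The rates derived in \cite[\S5.2]{AS} are algebraic, and need $c$ to exceed a constant depending on a Sobolev norm of $f$.

\subsection{Remarks}

Regularization by a prescribed bound on the solution goes back to Ivanov \cite{Iv} and Miller \cite{Mi}, and OSVD is a rule of this classical type. The proof that it satisfies \eqref{AS1} is a short variation on \cite{AS}. Least squares constrained by \eqref{bdd} has, by definition, the smallest possible error, so all our error bounds apply to it too. The main question is how small that error is.

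Among later works, Copp\'e and Huybrechs \cite{CH} control the coefficients indirectly by adapting $N$, and Herremans and Huybrechs \cite{HH} analyze the penalty in \eqref{E} in finite precision. Neither imposes \eqref{bdd} at every level. For polynomial frames, the closest work is that of Adcock and Shadrin \cite{ASh} on the TSVD with equispaced data. For general analytic functions they prove geometric decay down to a fractional power of the threshold, and superalgebraic decay after that. The length scale $1/(n\log(1/\epsilon))$ in Lemma \ref{l:strip} appears in their paper, as does the idea of replacing a polynomial locally by one of degree about $\log(1/\epsilon)$.

The linear method rests on a known decomposition of bilinear forms from operator space theory \cite{Xu,El}. We include a proof, in which the choice of basis is that of Fuchs and Caves \cite{FC}. Theorem \ref{t:rate} is of Bernstein--Walsh type and uses a potential with an external field \cite{ST}. Wu \cite{Wu} uses a related equilibrium problem to find stability constants of sampled frames.

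Our analysis is in exact arithmetic. We have not optimized constants, and we report no numerical experiments.

\section{Preliminaries}

\subsection{Frames}

We write $\nm{\cdot}$ for the norm of $\rH$, the Euclidean norm and the induced operator norms. The frame condition gives $\nm{\cT_N}\le\sqrt B$. Every $g\in\rH$ has an expansion $g=\sum_{i\in I}a_i\phi_i$ with $\nm{\bm a}\le\nm{g}/\sqrt A$, where the \emph{frame coefficients} $\bm a$ depend linearly on $g$ \cite{Ch}.

We will use the following observation several times. If $R,\delta\ge0$ and $\nm{\bx}\le R+\delta$, then some multiple $\bx'$ of $\bx$ satisfies
\begin{equation}\label{shrink}
\nm{\bx'}\le R,\qquad\nm{\cT_N\bx-\cT_N\bx'}\le\sqrt B\,\delta .
\end{equation}

\subsection{Partial SVD sums}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the Gram matrix $\cT_N^*\cT_N$, with orthonormal eigenvectors $\bv_j$. Set $\sigma_j=0$ for $j>|I_N|$. Define $\bx^{(0)}=0$ and, if $\sigma_k>0$,
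\[
\bx^{(k)}=\sum_{j\le k}\frac{\ip{\by}{\bv_j}}{\sigma_j}\bv_j .
\]
The norms $\nm{\bx^{(k)}}$ are nondecreasing in $k$. The TSVD solution is $\bx^{(k_\epsilon)}$, where $k_\epsilon=\#\{j:\sigma_j>\epsilon\}$.

\section{Frame approximations with bounded coefficients}

\subsection{A thresholding method}

ASVD2 keeps as many singular values as \eqref{bdd} allows, so it may discard a large one to make room for several small ones. We keep them in order instead.

\begin{definition}
Let $\epsilon\ge0$ and $c>0$. The \emph{OSVD} coefficients are $\bx=\bx^{(k)}$, where $k\le k_\epsilon$ is the largest index with $\nm{\bx^{(k)}}\le c\nm{\by}$.
\end{definition}

\subsection{A linear method}

Let $n\le N$ and let $\bY:\bbC^{I_n}\to\bbC^M$ be any matrix. We regard $\bY\bz$ as the data of the function $\cT_n\bz$. For the data $\by=\cT_N^*f$ we have $\bY=\cT_N^*\cT_n$. For point samples, $\bY$ is a collocation matrix, possibly weighted.

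\begin{definition}
The coefficients of the \emph{linear method} are $\bx=\bW\by$, where $\bW$ is a solution of
\begin{equation}\label{sdp}
\min\left\{\nm{\cT_n-\cT_N\bW\bY}:\nm{\bW}\le c\right\}.
\end{equation}
\end{definition}

This convex problem does not involve $f$, so it is solved only once. A perturbation of size $\delta$ in the data changes $\bx$ by at most $c\delta$.

We compare both methods with the best that bounded coefficients can do on the range of $\cT_n$, namely
\begin{equation}\label{eta}
\eta_{n,N}(c;\bY)=\sup_{\bz\in\bbC^{I_n},\ \nm{\bz}=1}\ \min\left\{\nm{\cT_n\bz-\cT_N\bx}:\nm{\bx}\le c\nm{\bY\bz}\right\}.
\end{equation}
We write $\eta_{n,N}(c)$ when $\bY=\cT_N^*\cT_n$. This quantity is nonincreasing in $N$.

\section{Examples}

\subsection{Legendre polynomial frames}\label{ss:leg}

Let $D=(-1,1)^d$ and let $\Omega$ be a Lipschitz domain with $\overline\Omega\subset D$. The orthonormal tensor Legendre polynomials on $D$, restricted to $\Omega$, form a frame for $\rH=L^2(\Omega)$ with $A=B=1$. We let $I_N$ index those of total degree at most $N$, and write $\bbP_N$ for their span. Write $\nm{\cdot}_S$ for the norm of $L^2(S)$. If $p\in\bbP_N$ has coefficients $\bx$, then
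\[
\nm{\cT_N\bx}=\nm{p}_\Omega,\qquad\nm{\bx}=\nm{p}_D .
\]
The main example of \cite{AS} is $\Omega=(-1/2,1/2)$.

\subsection{Augmented bases}

No rate of decay of $\eta_{n,N}(c)$ holds for all frames. Let $\Phi$ consist of an orthonormal basis $\{\varphi_j\}$ and one more element $\xi$, and take $B=1+\nm{\xi}^2$. Let level $N$ contain $\xi,\varphi_1,\dots,\varphi_N$. Let $\xi_N$ be the part of $\xi$ orthogonal to $\varphi_1,\dots,\varphi_N$. Then $\xi_n=\cT_n\bz$ with $\nm{\bz}\le\sqrt B$. Any $\bx$ allowed in \eqref{eta} gives $\xi$ a coefficient of modulus at most $c\sqrt B\nm{\xi_n}$. Hence
\[
\eta_{n,N}(c)\ge\left(1-c\sqrt B\nm{\xi_n}\right)\nm{\xi_N}/\sqrt B,
\]
and $\nm{\xi_N}$ can tend to zero arbitrarily slowly.

\section{Theoretical analysis}

The results of this section are proved in \S\ref{s:proofs}.

\subsection{Main results}

The first two theorems hold for every frame.

\begin{theorem}\label{t:osvd}
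Let $f\in\rH$, $\epsilon\ge0$ and $c>0$, and let $\bx$ be the OSVD coefficients.
\begin{enumerate}
\item[(i)] We have $\nm{\bx}\le c\nm{\by}\le c\sqrt B\nm{f}$. If $\epsilon>0$, then also $\nm{\bx}\le E_{N,\epsilon}(f)/\sqrt\epsilon$.
\item[(ii)] The error bound \eqref{AS1} holds.
\item[(iii)] For all $0<c'<c$, all $n\le N$ and all $\bz\in\bbC^{I_n}$,
\[
\nm{f-\cT_N\bx}\le\frac{c}{c-c'}\Big((1+c'B)\nm{f-\cT_n\bz}+\eta_{n,N}(c')\nm{\bz}\Big)+c'\sqrt\epsilon\nm{\by}.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) give one method all the bounds stated in \cite[\S5.1]{AS} for either ASVD1 or ASVD2. Part (iii) places no condition on $\nm{\bz}$.

\begin{theorem}\label{t:lin}
Let $n\le N$ and $c>0$, and let $\bW$ solve \eqref{sdp}.
\begin{enumerate}
\item[(i)] The minimum in \eqref{sdp} equals $\eta_{n,N}(c;\bY)$. For all $f\in\rH$, $\by\in\bbC^M$ and $\bz\in\bbC^{I_n}$,
\[
\nm{f-\cT_N\bW\by}\le\nm{f-\cT_n\bz}+c\sqrt B\nm{\by-\bY\bz}+\eta_{n,N}(c;\bY)\nm{\bz}.
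\]
In particular, \eqref{unc} holds for the data $\by=\cT_N^*f$.
\item[(ii)] Suppose that a map $f\mapsto\bx\in\bbC^{I_N}$, linear or not, satisfies $\nm{\bx}\le c\nm{\cT_N^*f}$ and $\nm{f-\cT_N\bx}\le K\nm{f-\cT_n\bz}+\delta\nm{\bz}$ for all $f$ and $\bz$. Then $\delta\ge\eta_{n,N}(c)$.
\item[(iii)] If $c\ge1/A$, then $\eta_{n,N}(c)\to0$ as $N\to\infty$ for each $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that the data satisfy $\nm{\cT_n\bz}\le\beta\nm{\bY\bz}+\delta\nm{\bz}$ for all $\bz$. This is a regularized norm inequality of the kind used in \cite{HH}. Since $\nm{\cT_N^*\cT_n\bz}\le\sqrt B\nm{\cT_n\bz}$, \eqref{shrink} gives
\[
\eta_{n,N}(c\beta\sqrt B;\bY)\le\eta_{n,N}(c)+cB\delta .
\]
Upper bounds on $\eta_{n,N}(c)$ therefore carry over to the sampling setting of \cite{AH2}. The condition on the samples involves the level $n$ only.
\end{remark}

\subsection{Error behaviour}

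We now turn to the frames of \S\ref{ss:leg}.

\begin{theorem}\label{t:eta}
Let $\Omega$ be a Lipschitz domain with $\overline\Omega\subset D$, and let $c_0>1$. There are constants $0<\kappa\le1\le C$, depending only on $\Omega$ and $c_0$, such that the following holds. If $c_0\le c\le e^{\kappa n}$ and $N\ge Cn$, then
\[
\eta_{n,N}(c)\le e^{-\kappa\Lambda},\qquad\text{where}\quad\Lambda=\sqrt{\frac Nn}\,\log c+\frac N{n^2}(\log c)^2 .
\]
If $\Omega=(-a,a)^d$, then also $\eta_{n,N}(c)\ge e^{-C\Lambda}$.
\end{theorem}

\begin{corollary}\label{c:cost}
There is a constant $C'$, depending only on $\Omega$ and $c_0$, such that the following holds. Suppose that $c\ge c_0$ and $C'\log c\le\log(1/\epsilon)\le n$, and set $N_*=n(\log(1/\epsilon)/\log c)^2$. If $N\ge C'N_*$, then the linear method with data $\by=\cT_N^*f$ satisfies \eqref{bdd} and
\[
\nm{f-\cT_N\bx}\le(1+c)\nm{f-\cT_n\bz}+\sqrt\epsilon\nm{\bz},\qquad\forall f\in L^2(\Omega),\ \bz\in\bbC^{I_n}.
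\]
If $\Omega=(-a,a)^d$ and $n\le N<N_*/C'$, then no method has both properties, even if $1+c$ is replaced by an arbitrary constant.
\end{corollary}

\subsection{Limiting behaviour}

Let $d=1$ and $\Omega=(-a,a)$ with $0<a<1$. For $b>a$, put $F_b=\{t\in\bbR:b\le|t|\le1\}$, $\Sigma_b=[-a,a]\cup F_b$ and
\[
w_b(\zeta)=\left(\frac{\zeta^2-\min\{b,1\}^2}{(\zeta^2-a^2)(\zeta^2-1)}\right)^{1/2}.
\]
We take the branch that is analytic off $\Sigma_b$ and behaves like $1/\zeta$ at infinity. Define
\[
V_b(\zeta)=\re\int_b^\zeta w_b,\qquad U_b=\{\zeta\in\bbC:V_b(\zeta)<0\},\qquad\gamma(b)=\int_a^bw_b(t)\,dt,
\]
where the first integral is taken through the upper or lower half-plane. The function $\gamma$ is continuous and strictly increasing, with limits $\gamma(a)=0$ and $\gamma(\infty)=\infty$. We will see that the $U_b$ are nested domains with $U_b\cap\bbR=(-b,b)$. For $b\ge1$ they are the Bernstein ellipses of $[-a,a]$.

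Given $f$ and $c$, call $b>a$ \emph{admissible} if $f$ extends analytically to $U_b$ and
\[
\nm{f}_{(-b,b)\cap D}<c\nm{f}_\Omega .
\]
Let $b_*\in[a,\infty]$ be the supremum of the admissible values, with $b_*=a$ if there are none.

\begin{theorem}\label{t:rate}
Let $\Omega=(-a,a)$, $c>1$ and $0\ne f\in L^2(\Omega)$.
\begin{enumerate}
\item[(i)] For each $b\in(a,b_*)$ there is a constant $C=C(f,a,b,c)$ such that the OSVD coefficients $\bx_N$ satisfy
\[
\nm{f-\cT_N\bx_N}\le Ce^{-\gamma(b)N}+c\sqrt\epsilon\nm{f},\qquad\forall N\ge1,\ \epsilon\ge0 .
\]
\item[(ii)] Every sequence with $\nm{\bx_N}\le c\nm{\cT_N^*f}$ satisfies
\[
\limsup_{N\to\infty}\nm{f-\cT_N\bx_N}^{1/N}\ge e^{-\gamma(b_*)}.
\]
Equality holds for OSVD with $\epsilon=0$.
\item[(iii)] We have $b_*>a$ if and only if $f$ extends analytically to a neighbourhood of $[-a,a]$.
\end{enumerate}
\end{theorem}

The rate thus depends on the size of the analytic continuation of $f$ as well as on its singularities. Consider two functions tested in \cite[\S4.1]{AS}, where $a=1/2$. For $f(t)=1/(1+75t^2)$ we have $\nm{f}_D<1.01\nm{f}_\Omega$, so the rate is the same for all $c\ge1.01$. For $f(t)=1/(0.57-t)$, the value $b_*\in(0.5,0.57)$ solves
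\[
\frac{2b_*}{0.57^2-b_*^2}=\frac{c^2}{0.57^2-0.5^2},
\]
so every increase in $c$ improves the rate. This is consistent with the different sensitivity to $c$ reported there.

\section{Proofs of the main results}\label{s:proofs}

\subsection{General frames}

We begin with two known lemmas, and prove them for completeness. The first is contained in \cite{AH1,AS}. For the second, see \cite{Xu,El}.

\begin{lemma}\label{l:svd}
Let $\bz\in\bbC^{I_N}$ and $e=\nm{f-\cT_N\bz}$. Whenever $\bx^{(k)}$ is defined, $\nm{f-\cT_N\bx^{(k)}}\le e+\sqrt{\sigma_{k+1}}\nm{\bz}$. If $k\ge1$, then also $\nm{\bx^{(k)}}\le e/\sqrt{\sigma_k}+\nm{\bz}$.
\end{lemma}

\begin{proof}
The elements $u_j=\cT_N\bv_j/\sqrt{\sigma_j}$, $\sigma_j>0$, are orthonormal. We have $\cT_N\bx^{(k)}=\Pi f$, where $\Pi$ is the orthogonal projection onto the span of $u_1,\dots,u_k$. The first bound follows from $\nm{(I-\Pi)\cT_N\bz}^2=\sum_{j>k}\sigma_j|\ip{\bz}{\bv_j}|^2$. The second follows from Bessel's inequality and the identity
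\[
\ip{\by}{\bv_j}/\sigma_j=\ip{\bz}{\bv_j}+\ip{f-\cT_N\bz}{u_j}/\sqrt{\sigma_j}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:dec}
Let $U:X_1\to X_4$, $Y:X_1\to X_2$ and $T:X_3\to X_4$ be linear maps between finite-dimensional Hilbert spaces, and let $c,\eta\ge0$. Suppose that
\[
|\ip{Uz}{g}|\le c\nm{Yz}\nm{T^*g}+\eta\nm{z}\nm{g},\qquad\forall z\in X_1,\ g\in X_4 .
\]
Then there is a linear map $W:X_2\to X_3$ with $\nm{W}\le c$ and $\nm{U-TWY}\le\eta$.
\end{lemma}

\begin{proof}
The set $\{TWY+E:\nm{W}\le c,\ \nm{E}\le\eta\}$ is compact and convex. By separation and trace duality, it contains $U$ provided
\begin{equation}\label{dual}
|\tr(ZU)|\le c\nm{YZT}_1+\eta\nm{Z}_1
\end{equation}
for every $Z:X_4\to X_1$, where $\nm{\cdot}_1$ is the trace norm.

Use the SVD to write $Z=PQ^*$, where $P:\bbC^r\to X_1$, $Q:\bbC^r\to X_4$, $P^*P=Q^*Q$ and $\tr(P^*P)=\nm{Z}_1$. For $\delta>0$ put
\[
\alpha=(YP)^*YP+\delta I,\qquad\beta=(T^*Q)^*T^*Q+\delta I .
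\]
For any orthonormal basis $\{e_j\}$ of $\bbC^r$ we have $\tr(ZU)=\sum_j\ip{UPe_j}{Qe_j}$ and $\sum_j\nm{Pe_j}\nm{Qe_j}=\nm{Z}_1$. The hypothesis therefore gives
\[
|\tr(ZU)|\le c\sum_j\ip{\alpha e_j}{e_j}^{1/2}\ip{\beta e_j}{e_j}^{1/2}+\eta\nm{Z}_1 .
\]
The positive definite matrix $\Gamma=\alpha^{-1/2}(\alpha^{1/2}\beta\alpha^{1/2})^{1/2}\alpha^{-1/2}$ satisfies $\Gamma\alpha\Gamma=\beta$. Choose the basis so that $\Gamma e_j=\gamma_je_j$. Then $\ip{\beta e_j}{e_j}=\gamma_j^2\ip{\alpha e_j}{e_j}$, so the sum above equals
\[
\tr(\Gamma\alpha)=\tr\big((\alpha^{1/2}\beta\alpha^{1/2})^{1/2}\big)=\nm{\alpha^{1/2}\beta^{1/2}}_1 .
\]
By polar decomposition, this tends to $\nm{(YP)(T^*Q)^*}_1=\nm{YZT}_1$ as $\delta\to0$. This proves \eqref{dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lin}]
Let $\eta=\eta_{n,N}(c;\bY)$. Taking $\bx=\bW\bY\bz$ in \eqref{eta} shows that the minimum in \eqref{sdp} is at least $\eta$. Conversely, for each $\bz$ there is an $\bx$ with $\nm{\bx}\le c\nm{\bY\bz}$ and $\nm{\cT_n\bz-\cT_N\bx}\le\eta\nm{\bz}$. Hence
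\[
|\ip{\cT_n\bz}{g}|\le c\nm{\bY\bz}\nm{\cT_N^*g}+\eta\nm{\bz}\nm{g}.
\]
Lemma \ref{l:dec}, with $X_4$ the range of $\cT_N$, shows that the minimum is at most $\eta$. The error bound follows from
\[
f-\cT_N\bW\by=(f-\cT_n\bz)+\cT_N\bW(\bY\bz-\by)+(\cT_n-\cT_N\bW\bY)\bz .
\]
For the data $\by=\cT_N^*f$ we have $\nm{\by-\bY\bz}\le\sqrt B\nm{f-\cT_n\bz}$, which gives \eqref{unc}. Part (ii) follows by taking $f=\cT_n\bz$.

For (iii), let $g=\cT_n\bz$ with $\nm{\bz}=1$, and let $\bx$ be the restriction to $I_N$ of the frame coefficients of $g$. As $N\to\infty$ we have $\nm{g-\cT_N\bx}\to0$ and
\[
\nm{\bx}\le\nm{g}/\sqrt A\le A^{-1}\nm{\cT_N^*g}+o(1).
\]
Both statements are uniform in $\bz$, since $\bbC^{I_n}$ is finite-dimensional. Now apply \eqref{shrink}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:osvd}]
Let $\bx=\bx^{(k)}$. Part (i) follows from the definition and Lemma \ref{l:svd}.

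For (ii), let $\nm{\bz}<c\nm{\by}$ and $e=\nm{f-\cT_N\bz}$. If $k=k_\epsilon$, then $\sigma_{k+1}\le\epsilon$. Otherwise Lemma \ref{l:svd} gives
\[
c\nm{\by}<\nm{\bx^{(k+1)}}\le e/\sqrt{\sigma_{k+1}}+\nm{\bz},
\]
so that $\sqrt{\sigma_{k+1}}\le e/(c\nm{\by}-\nm{\bz})$. In both cases the first bound of Lemma \ref{l:svd} yields \eqref{AS1}.

It follows that every $\bz'\in\bbC^{I_N}$ with $\nm{\bz'}\le c'\nm{\by}$ satisfies
\begin{equation}\label{quasi}
\nm{f-\cT_N\bx}\le\frac c{c-c'}\nm{f-\cT_N\bz'}+c'\sqrt\epsilon\nm{\by}.
\end{equation}
If $\by=0$, this holds because $\bx=\bz'=0$. For (iii), let $\bz'$ be the output of the linear method with parameter $c'$, and use \eqref{unc}.
\end{proof}

\subsection{The multiplier for Legendre frames}

Let $\Omega_h=\{t:\operatorname{dist}(t,\Omega)<h\}$, and let $P_j$ be the Legendre polynomial with $P_j(1)=1$. Laplace's formula
\[
P_j(x)=\frac1\pi\int_0^\pi\left(x+\sqrt{x^2-1}\cos\theta\right)^jd\theta
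\]
has a positive integrand for $x\ge1$. It gives
\begin{equation}\label{lap}
\tfrac13(1+\sqrt\tau)^j\le P_j(1+2\tau)\le e^{2j\sqrt\tau},\qquad\tau\ge0 .
\end{equation}
For the lower bound, restrict the integral to $\theta\le\pi/3$. For the upper bound, use $1+2\tau\le\cosh(2\sqrt\tau)$.

The next lemma is used for both the upper and the lower bound in Theorem \ref{t:eta}.

\begin{lemma}\label{l:strip}
There are constants $0<\kappa_1\le1\le C_1$, depending only on $\Omega$, such that $\Omega_{\kappa_1}\subset D$ and the following holds. If $n\ge1$, $L\ge1$, $\mu=\min\{L,n\}$ and $0<h\le\kappa_1\mu/n$, then
\[
\nm{p}_{\Omega_h}\le\exp\left(C_1\sqrt{n\mu h}\right)\nm{p}_\Omega+C_1e^{-L}\nm{p}_D,\qquad\forall p\in\bbP_n .
\]
\end{lemma}

\begin{proof}
Cover $\partial\Omega$ by $J$ charts. In each of them, after a rotation, $\Omega$ lies below the graph of a Lipschitz function $\omega$. Let $Z(\alpha,\beta)$ be the set of points $(t',\omega(t')+s)$ with $t'$ in the base of the chart and $\alpha<s<\beta$. We can choose the charts and constants $\ell_0,K>0$ and $\rho<1$ so that
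\[
Z(-\ell_0,0)\subset\Omega,\qquad Z(-\ell_0,\ell_0)\subset D':=(-\rho,\rho)^d,
\]
and so that, for all small $h$, the $J$ sets $Z(0,Kh)$ cover $\Omega_h\setminus\Omega$ up to a null set.

The $m$th derivatives of the orthonormal Legendre polynomials are orthogonal for the weight $(1-t^2)^m$. For degrees $m\le j\le n$ their squared norms are $(j+m)!/(j-m)!\le(2n)^{2m}$. Taking tensor products, we obtain for every unit vector $\bm e$
\begin{equation}\label{bern}
\nm{\partial_{\bm e}^mp}_{D'}\le(C_0n)^m\nm{p}_D,\qquad C_0=2\sqrt{d/(1-\rho^2)} .
\end{equation}

Let $m=\min\{\lceil L\rceil,n+1\}$, so that $\mu\le m\le2\mu$. Let $\ell=\kappa_0m/n$, where $\kappa_0=\min\{\ell_0/2,e^{-3}/C_0\}$. Take $\kappa_1\le\kappa_0/(9K)$ small enough for the covering property to hold. Then $9Kh\le\ell\le\ell_0$.

Fix a chart. For each $t'$, let $q$ be the Taylor polynomial of degree $m-1$ of $s\mapsto p(t',\omega(t')+s)$ at $s=0$. The integral form of the remainder, Young's inequality and \eqref{bern} give
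\[
R:=\nm{p-q}_{Z(-\ell,\ell)}\le\frac{(C_0n\ell)^m}{m!}\nm{p}_D\le e^{-2m}\nm{p}_D .
\]
Moreover $R=0$ if $m=n+1$. In either case, $e^mR\le e^{-L}\nm{p}_D$.

Expand $q$ in the orthonormal Legendre basis of $(-\ell,0)$. By \eqref{lap} and the Cauchy--Schwarz inequality,
\[
|q(s)|^2\le\frac{m^2}{\ell}e^{4m\sqrt{s/\ell}}\nm{q}^2_{(-\ell,0)},\qquad s\ge0 .
\]
Put $\theta=m\sqrt{Kh/\ell}\le m/3$, and note that $\theta e^{2\theta}\le e^{3\theta}-1$. Integrating in $s$ and $t'$ gives $\nm{q}_{Z(0,Kh)}\le(e^{3\theta}-1)\nm{q}_{Z(-\ell,0)}$. Hence
\[
\nm{p}_{Z(0,Kh)}\le R+(e^{3\theta}-1)(\nm{p}_\Omega+R)\le(e^{3\theta}-1)\nm{p}_\Omega+e^{-L}\nm{p}_D .
\]
Sum over the charts and add $\nm{p}_\Omega$. The result follows, since $1+J(e^{3\theta}-1)\le e^{3J\theta}$ and $\theta^2\le(2K/\kappa_0)n\mu h$.
\end{proof}

For odd $k$, let $\psi_k(u)=\sin(k\arcsin u)/(ku)$. This is an even polynomial of degree $k-1$, and
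\begin{equation}\label{psi}
|\psi_k(u)|\le\min\left\{1,\frac1{k|u|}\right\}\quad(|u|\le1),\qquad\psi_k(u)\ge\frac12\quad(|u|\le1/k).
\end{equation}
Its powers are kernels of Jackson type, from which we build a cutoff.

\begin{lemma}\label{l:cut}
Let $0<h\le\kappa_1$ and $L\ge1$. There is a polynomial $\chi$ of degree at most $C_2L/h$, where $C_2$ depends only on $d$, such that $0\le\chi\le1$ on $D$, $\chi\ge1-e^{-L}$ on $\Omega$ and $\chi\le e^{-L}$ on $D\setminus\Omega_h$.
\end{lemma}

\begin{proof}
Let $\Delta=2\sqrt d$ and $r=d+\lceil L\rceil$, and let $k$ be the least odd integer with $k\ge8\Delta/h$. The function $\Psi(t)=\psi_k(|t|/\Delta)^{2r}$ is a nonnegative polynomial of degree $2r(k-1)\le C_2L/h$. Let $v$ be the volume of a ball of radius $\Delta/k$. By \eqref{psi},
\[
S:=\int_{|t|<\Delta}\Psi\ge4^{-r}v,\qquad\int_{h/2\le|t|<\Delta}\Psi\le vd\int_4^\infty\tau^{d-1-2r}d\tau\le4^{d-2r}v\le e^{-L}S .
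\]
Since $D$ has diameter $\Delta$, the polynomial $\chi(t)=S^{-1}\int_{\Omega_{h/2}}\Psi(t-s)\,ds$ has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:eta}]
Write $\lambda=\log c$ and $X=\lambda\sqrt{N/n}$, so that $\Lambda=X+X^2/n$.

\emph{Upper bound.} Set
\[
\kappa_2=\min\left\{\kappa_1,\frac1{4C_1^2}\right\},\quad\kappa_3=\min\left\{1,\frac{\kappa_2}{8C_2}\right\},\quad L=\kappa_3\Lambda,\quad\mu=\min\{L,n\},\quad h=\frac{\kappa_2\lambda^2}{n\mu}.
\]
We have $L\ge\kappa_3\sqrt C\lambda$ and $\lambda\ge\log c_0$. We may therefore choose $C\ge2$ so large that
\begin{equation}\label{Lbig}
L\ge\max\{1,\lambda\},\qquad(1+\sqrt c)(C_1+2)\le e^{L/2}.
\end{equation}
Since also $\lambda\le n$, we get $\lambda\le\mu$, and hence $h\le\kappa_1\mu/n$. Considering the cases $X\le n$ and $X>n$ separately shows that $L\mu\le4\kappa_3X^2$. The cutoff $\chi$ of Lemma \ref{l:cut} therefore has degree at most $4C_2\kappa_3N/\kappa_2\le N/2$.

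Let $p\in\bbP_n$ with $\nm{p}_D=1$. Then $\chi p\in\bbP_N$ and $\nm{p-\chi p}_\Omega\le e^{-L}$. As $C_1\sqrt{n\mu h}\le\lambda/2$, Lemma \ref{l:strip} gives
\[
\nm{\chi p}_D\le\nm{p}_{\Omega_h}+e^{-L}\le\sqrt c\,\nm{p}_\Omega+(C_1+1)e^{-L}.
\]
By \eqref{shrink}, there is an $\bx$ with $\nm{\bx}\le\sqrt c\,\nm{p}_\Omega$ and $\nm{p-\cT_N\bx}_\Omega\le\delta:=(C_1+2)e^{-L}$.

It remains to pass from $\nm{p}_\Omega$ to the data $\by=\cT_N^*p$. We have
\[
\nm{p}_\Omega^2\le|\ip{\by}{\bx}|+\delta\nm{p}_\Omega\le\left(\sqrt c\,\nm{\by}+\delta\right)\nm{p}_\Omega,
\]
so $\nm{\bx}\le c\nm{\by}+\sqrt c\,\delta$. A second use of \eqref{shrink}, together with \eqref{Lbig}, gives
\[
\eta_{n,N}(c)\le(1+\sqrt c)\delta\le e^{-\kappa_3\Lambda/2}.
\]

\emph{Lower bound.} We construct a polynomial that is large just outside $\Omega$ but not too large on $D$. Choose $C_3=C_3(c_0)$ so that $s=C_3\lambda$ satisfies $s\ge48$ and $e^{s/64}\ge c+2$. Let $m=\lfloor\min\{X,n/2\}\rfloor$. If $C$ is large and $\kappa$ is small, then $m\ge s$ and $m\ge\min\{X,n\}/4$. Let $k$ be the largest odd integer with $k\le n/(2m)$, so that $km\ge n/6$. Put $h=s^2/(km^2)$. After decreasing $\kappa$ if necessary, we have
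\begin{equation}\label{hb}
kh\le1,\qquad h\le\frac{6s^2}{nm}\le\frac{6s}n\le\kappa_1,\qquad Nh\le\frac{6C_3^2X^2}{m}\le24C_3^2\Lambda .
\end{equation}

Consider the polynomial
\[
Q(u)=\frac1m\sum_{j<m}(2j+1)P_j(2u-1).
\]
It has $\nm{Q}_{(0,1)}=1$, and \eqref{lap} gives $\nm{Q}_{(0,2)}\le\sqrt2\,me^{2(m-1)}\le e^{3m}$. The terms with $j\ge m/4$ carry at least half of the total weight $\sum_{j<m}(2j+1)=m^2$. Thus \eqref{lap} also gives
\begin{equation}\label{Qlow}
Q(1+\tau)\ge\frac m6e^{m\sqrt\tau/8},\qquad0\le\tau\le1 .
\end{equation}
Now define
\[
\varphi(t)=1+\frac k4\int_a^t\psi_k\Big(\frac{u-a}2\Big)^2du,\qquad p_1(t)=\frac{\sqrt k}2\,\psi_k\Big(\frac{t-a}2\Big)Q(\varphi(t)).
\]
The degree of $p_1$ is at most $2km\le n$. By \eqref{psi}, $\int_0^1\psi_k^2\le2/k$. Hence the increasing function $\varphi$ maps $[-1,a]$ into $[0,1]$ and $[a,1]$ into $[1,2]$. Also $\varphi(a+h)\ge1+kh/16$. Since $p_1^2=Q(\varphi)^2\varphi'$, a change of variables gives $\nm{p_1}_{(-a,a)}\le1$ and $\nm{p_1}_{(-1,1)}\le e^{3m}$. Using \eqref{Qlow} for $kh/64\le\tau\le kh/16$, it also gives
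\[
\nm{p_1}_{(a,a+h)}\ge\frac s{48}e^{s/64}\ge c+2 .
\]
Therefore $p(t)=(2a)^{-(d-1)/2}p_1(t_1)$ belongs to $\bbP_n$ and satisfies
\[
\nm{p}_\Omega\le1,\qquad\nm{p}_{\Omega_h}\ge c+2,\qquad\nm{p}_D\le a^{-(d-1)/2}e^{3\Lambda}.
\]

Let $q\in\bbP_N$ satisfy $\nm{q}_D\le c\nm{\cT_N^*p}$. Then $\nm{q}_D\le c\le e^\Lambda$, and so $\nm{p-q}_{\Omega_h}\ge2$. Choose $L=C_4\Lambda\ge1$, with $C_4$ depending only on $\Omega$ and $c_0$, so large that $Nh\le\kappa_1L$ and $C_1e^{-L}\nm{p-q}_D\le1$. By \eqref{hb}, Lemma \ref{l:strip} applies in degree $N$. Since $\sqrt{NLh}\le L$, it gives
\[
2\le e^{C_1L}\nm{p-q}_\Omega+1 .
\]
As $q$ was arbitrary, $\eta_{n,N}(c)\ge e^{-C_1L}/\nm{p}_D\ge e^{-C\Lambda}$ for $C$ large enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:cost}]
Let $L=\log(1/\epsilon)$ and take $C'\ge1/\kappa$, so that $c\le e^{\kappa n}$. If $C'$ is large and $N\ge C'N_*$, then $N\ge Cn$ and $\kappa\Lambda\ge\kappa\sqrt{C'}L\ge L/2$. Hence $\eta_{n,N}(c)\le\sqrt\epsilon$, and \eqref{unc} gives the first claim.

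Conversely, suppose that some method has both properties, and let $N'=\max\{N,\lceil Cn\rceil\}$. By Theorem \ref{t:lin}(ii) and monotonicity, $\eta_{n,N'}(c)\le\sqrt\epsilon$. With $X=\sqrt{N'/n}\,\log c$, Theorem \ref{t:eta} gives $X+X^2/n\ge L/(2C)$. Since $L\le n$, this implies $X\ge L/(4C)$, that is, $N'\ge N_*/(16C^2)$. For large $C'$ the right-hand side exceeds $\lceil Cn\rceil$. Thus $N=N'\ge N_*/C'$.
\end{proof}

\subsection{The geometric rate}

In this subsection, constants may depend on $a$, $b$, $c$, $f$ and the bounded set under consideration, but not on $N$ or $\epsilon$.

\begin{lemma}\label{l:pot}
Let $b>a$.
\begin{enumerate}
\item[(i)] We have $V_b(\zeta)=\int\log|\zeta-t|\,d\nu(t)-v$ for a constant $v$ and a probability measure $\nu$ on $\Sigma_b$ without atoms. The function $V_b$ is continuous. It equals $-\gamma(b)$ on $[-a,a]$ and $0$ on $F_b$. It is negative on $(-b,b)$ and nonnegative on the rest of $\bbR$.
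\item[(ii)] $V_b(t+is)$ increases with $|s|$. On bounded sets, $\kappa s^2\le V_b(t+is)-V_b(t)\le C|s|^{1/2}$ for some $\kappa,C>0$.
\item[(iii)] The compact set $K_b=\{\zeta:|\re\zeta|\le b,\ V_b(\zeta)\le0\}$ satisfies $U_b\cup[-b,b]\subset K_b\subset U_{b'}$ for all $b'>b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The boundary values of $w_b$ on $\Sigma_b$ are $-i|w_b|$ from above and $i|w_b|$ from below. Its singularities are at worst inverse square roots. Cauchy's formula therefore gives $w_b(\zeta)=\int(\zeta-t)^{-1}d\nu(t)$, where $d\nu=\pi^{-1}|w_b|\,dt$ on $\Sigma_b$. The behaviour at infinity shows that $\nu$ has mass one. On $\bbR$ the function $V_b$ is even, and its derivative $\re w_b$ vanishes in the interior of $\Sigma_b$ and is positive on $(a,\infty)\setminus\Sigma_b$. Since $V_b(b)=0$, this proves (i).

The monotonicity and the lower bound in (ii) follow from
\[
V_b(t+is)-V_b(t)=\frac12\int\log\left(1+\frac{s^2}{(t-u)^2}\right)d\nu(u).
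\]
The upper bound follows from $|w_b(t+is)|\le C|s|^{-1/2}$. In particular, $U_b$ is connected and lies in the strip $|\re\zeta|<b$. This gives the first inclusion in (iii).

The function $V_{b'}-V_b$ is continuous on the Riemann sphere and harmonic off $\Sigma_b$. It is negative on $[-a,a]$ and nonpositive on $F_b$. By the maximum principle it is negative off $F_b$. Finally, $K_b\cap F_b\subset\{\pm b\}\subset U_{b'}$.
\end{proof}

The next lemma is the main step. We need a bound on $\nm{p}_D$ with the sharp constant, and we obtain it by duality.

\begin{lemma}\label{l:approx}
Let $a<b<b'$, let $f$ be analytic in $U_{b'}$, and let $R>\nm{f}_{(-b,b)\cap D}$. For all large $N$ there is a $p\in\bbP_N$ with $\nm{p}_D\le R$ and $\nm{f-p}_\Omega\le e^{-\gamma(b)N}$.
\end{lemma}

\begin{proof}
Write $V=V_b$ and $\gamma=\gamma(b)$. Suppose that the claim fails for infinitely many $N$. For each of these, the Hahn--Banach theorem gives a $g_N\in L^2(\Omega)$, which we extend by zero, such that
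\begin{equation}\label{sep}
\left|\int_\Omega fg_N\right|>1=R\nm{r_N}_D+e^{-\gamma N}\nm{g_N}_\Omega .
\end{equation}
Here $r_N$ is the orthogonal projection of $g_N$ onto $\bbP_N$ in $L^2(D)$. Pass to a subsequence along which $r_N\to r$ weakly in $L^2(D)$. Then $\nm{r}_D\le1/R$. We will show that $\int_\Omega fg_N\to\int_{(-b,b)\cap D}fr$. This limit has modulus less than one, which contradicts \eqref{sep}.

\emph{Step 1: a polynomial that follows the potential.} Choose $t_j\in[-1,1]$ with $\nu([-1,t_j])=j/N$, and let $\omega_N(\zeta)=e^{-Nv}\prod_{j=1}^N(\zeta-t_j)$. The distribution functions of $\sum_j\delta_{t_j}$ and $N\nu$ differ by at most one, and they agree at $\pm1$. Integration by parts bounds the difference of their potentials by the variation of $t\mapsto\log|\zeta-t|$ on $[-1,1]$. Hence
\begin{equation}\label{disc}
\big|\log|\omega_N(\zeta)|-NV(\zeta)\big|\le2\log\frac{1+|\zeta|}{|\im\zeta|},\qquad\zeta\notin\bbR .
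\end{equation}
For $t\in[-1,1]$, this and Lemma \ref{l:pot}(ii) give
\[
|\omega_N(t)|\le|\omega_N(t+iN^{-2})|\le CN^4e^{NV(t)}.
\]
Let $u_N=g_N-r_N$. Since $V=-\gamma$ on $\Omega$ and $V\le0$ on $D$, \eqref{sep} implies $\int_D|\omega_Nu_N|\le CN^4$.

\emph{Step 2: Cauchy transforms.} Write $\cC u(\zeta)=\int_Du(t)(\zeta-t)^{-1}dt$. The function $u_N$ annihilates $\bbP_N$, so $\omega_N\,\cC u_N=\cC(\omega_Nu_N)$. By \eqref{disc}, on bounded sets
\begin{equation}\label{cau}
|\cC u_N(\zeta)|\le CN^4|\im\zeta|^{-3}e^{-NV(\zeta)} .
\end{equation}
By Lemma \ref{l:pot}, $V>0$ outside $K_b\cup\bbR$. Also $|\cC r_N(\zeta)|\le C/|\im\zeta|$, and $\cC r_N\to\cC r$ off $\bbR$. Therefore the functions $\cC g_N=\cC u_N+\cC r_N$ are locally uniformly bounded outside $K_b\cup\bbR$, and converge there to $\cC r$.

Now take a disc centred on the real axis and contained in $\{|\re\zeta|>b\}$. On this disc $V(\zeta)\ge\kappa|\im\zeta|^2$. Since $N^4e^{-\kappa Ns^2}\le Cs^{-8}$, \eqref{cau} gives $|\cC g_N(\zeta)|\le C|\im\zeta|^{-11}$, uniformly in $N$. But $\cC g_N$ is analytic in the whole disc, because $g_N$ is supported in $[-a,a]$. So $|\cC g_N|^{1/22}$ is subharmonic there, and has the integrable majorant $C|\im\zeta|^{-1/2}$. By the mean value inequality, the $\cC g_N$ are uniformly bounded on smaller discs. Vitali's theorem now shows that they converge locally uniformly on all of $\bbC\setminus K_b$.

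\emph{Step 3: passage to the limit.} The limit is analytic on $\bbC\setminus K_b$ and equals $\cC r$ off $\bbR$. The jump of $\cC r$ across $D$ is $-2\pi i\,r$ almost everywhere, so $r(t)=0$ for almost every $|t|>b$. The limit is therefore $\cC r$ throughout $\bbC\setminus K_b$. Choose a cycle $\Gamma$ in $U_{b'}\setminus K_b$ for which Cauchy's formula for $f$ holds at every point of $K_b$. Then
\[
\int_\Omega fg_N=\frac1{2\pi i}\int_\Gamma f\,\cC g_N\,d\zeta\ \longrightarrow\ \frac1{2\pi i}\int_\Gamma f\,\cC r\,d\zeta=\int_{(-b,b)\cap D}fr .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
Write $\by_N=\cT_N^*f$. Since $A=B=1$, $\nm{\by_N}$ increases to $\nm{f}_\Omega$.

For (i), choose an admissible $b'>b$. Then choose $c'<c$ and $R$ with $\nm{f}_{(-b,b)\cap D}<R<c'\nm{f}_\Omega$. For large $N$ we have $R\le c'\nm{\by_N}$, and the bound follows from Lemma \ref{l:approx} and \eqref{quasi}. The remaining values of $N$ are absorbed into $C$, because the error is at most $\nm{f}$ by Lemma \ref{l:svd} with $\bz=0$.

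For (ii), let $p_N\in\bbP_N$ have coefficients $\bx_N$, and suppose that the inequality fails. Then $b_*<\infty$, and $\nm{f-p_N}_\Omega\le Ce^{-\gamma(b)N}$ for some $b>b_*$. Also $\nm{p_N}_D\le c\nm{f}_\Omega$. On a fixed interval, the uniform norm of an element of $\bbP_N$ is at most $CN$ times its $L^2$ norm. Hence
\[
|p_N-p_{N-1}|\le CNe^{NV_b}
\]
on $\Sigma_b$. The function $\log|p_N-p_{N-1}|-NV_b$ is subharmonic off $\Sigma_b$ and bounded above at infinity, so the same bound holds on $\bbC$. Thus $p_N$ converges geometrically fast on compact subsets of $U_b$ to an analytic extension of $f$. By Fatou's lemma,
\[
\nm{f}_{(-b,b)\cap D}\le c\nm{f}_\Omega .
\]

Suppose first that $b_*<1$. Since $f$ vanishes on no interval, every value between $b_*$ and $\min\{b,1\}$ is then admissible. This is a contradiction.

Suppose next that $b_*\ge1$. Then $[-1,1]\subset U_b$, and $\nm{f}_D=c\nm{f}_\Omega$ because $b$ is not admissible. Hence, for some $\delta>0$,
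\[
\nm{\by_N}\ge\nm{p_N}_D/c\ge\nm{f}_\Omega-Ce^{-\delta N}.
\]
The entries of $\by_N$ are the Legendre coefficients of $f1_\Omega$ up to degree $N$. By Parseval's identity, these coefficients decay geometrically. So $f1_\Omega$ agrees almost everywhere with a function analytic on $[-1,1]$. As it vanishes on $(a,1)$, we get $f=0$, which is again a contradiction. This proves the inequality in (ii). Equality for OSVD follows from (i), or from the error bound $\nm{f}$ when $b_*=a$.

For (iii), one direction holds because $U_b$ is a neighbourhood of $[-a,a]$. For the other, let $b\downarrow a$. Then $w_b\to(\zeta^2-1)^{-1/2}$ locally uniformly off $\bbR$, and $|w_b|\le C|\im\zeta|^{-1/2}$ on bounded sets, uniformly in $b$. So $V_b$ converges locally uniformly off $\bbR$ to the Green function of $\bbC\setminus[-1,1]$ with pole at infinity, which is positive there. By Lemma \ref{l:pot}(ii), for each $\delta>0$ we eventually have
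\[
U_b\subset\{\zeta:|\re\zeta|<b,\ |\im\zeta|<\delta\}.
\]
If $f$ is analytic near $[-a,a]$, then also $\nm{f}_{(-b,b)}\to\nm{f}_\Omega<c\nm{f}_\Omega$. Hence every $b$ close enough to $a$ is admissible.
\end{proof}

\end{document}
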